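# Ranks and Low-Rank Scalings of Common Lines Matrices in Cryo-EM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The common lines of $n$ cryo-EM images can be stored in a $2n\times n$ matrix. This matrix is known only up to one scale for each pair of images, and it has rank 3 when the scales are correct. We ask which other ranks it can have, and which scales produce them. For generic viewing directions and $n\ge 6$, every rank from 3 to $n$ occurs except 4. Rank 4 is possible exactly when the viewing directions lie on a quadric cone. For each rank we prove a sharp bound, independent of $n$, on the complexity of the scales, and we characterize Christoffel–Darboux kernels by an extremal property for this bound. As an application, we describe all scalings of rank at most 7.

**Impact Statement.** A recent approach to orientation recovery in cryo-EM rescales common lines until a matrix built from them has low rank. Existing theory covers only the smallest rank. This paper treats all ranks, using a link with Pfaffians and orthogonal polynomials. For exact generic data, relaxing the target rank from 3 to 4 admits no new solutions, whereas relaxing it to 5 does. For conical tilt data, new solutions appear already at rank 4.

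## 1. Introduction

In single particle cryo-electron microscopy (cryo-EM), the Fourier transforms of any two projection images agree along a line. Muller, Duncan, Verbeke and Kileel [1] collect direction vectors for these lines in a *common lines matrix* $A_\Lambda$, which depends on an array $\Lambda$ of $\binom n2$ unknown nonzero scales. They show that the correct scales give rank 3. Conversely, for generic rotations, rank 3 forces $\Lambda$ to agree with a rank-one matrix off the diagonal [1, Theorem 5.1]. Their tests of denoising and rotation recovery select the scales using the rank condition alone.

In this paper we ask: *which ranks can a common lines matrix have, and what does a given rank force the scales to be?*

Adding $s$ rank-one arrays of scales gives rank at most $3s$, and one might expect all low-rank examples to arise in this way. They do not. For instance, scales given by any symmetric bilinear form in the viewing directions, which usually form an array of rank 3, give rank at most 5.

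Our main contribution is a structure theorem for common lines matrices of every rank, with no genericity hypothesis (Theorem 3.3). To prove it, we encode a common lines matrix of rank $r$ by an $r\times r$ skew-symmetric matrix of linear forms in three variables. For many generic images, the theorem gives the values below. The scale rank is defined in Section 2.

| rank of $A_\Lambda$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|
| largest scale rank of $\Lambda$ | 1 | impossible | 3 | 2 | 6 | 4 | 10 | 7 |
| free parameters per image | 1 | impossible | 1 | 2 | 1 | 2 | 3 | 2 |

The closest earlier result is [1, Theorem 5.1]. Related scaling problems in computer vision [2, 3] likewise concern the rank attained by the correct scales. We know of no earlier study of the higher ranks.

Several of our ingredients have a history. Skew-symmetric matrices of linear forms on the plane have been studied when the Pfaffian is nonzero [4] and when the rank is constant [5]. Ours need not be of either kind, and Step 4 of the main proof adapts the vanishing argument of [5, Lemma 3.1]. The Christoffel–Darboux formula in several variables is due to Xu; see [6]. Proposition 4.2 is in essence a form of the known correspondence between ternary forms and Pfaffian ideals [7, 8], and is analogous to Lander's theorem relating Bezoutians to Hankel matrices [9]. We include a direct proof of the version we need.

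### Consequences

- The rank 3 theorem of [1] holds for all pairwise non-parallel viewing directions, and rank 4 detects quadric cones (Theorem 3.5).
- We find all possible ranks, and the dimension of each rank stratum up to a term independent of $n$ (Theorem 3.7).
- The rank 3 theorem has a sharp extension to every rank (Theorem 4.3), which leads to a converse of the Christoffel–Darboux formula on finite point sets (Theorem 4.4).
- Scalings of rank at most 7 are limits of members of four explicit families (Theorem 5.1).

## 2. Background

Fix $n\ge3$ rotations $R^{(i)}\in \mathrm{SO}(3)$ with rows $r_1^{(i)},r_2^{(i)},v_i$. The unit vector $v_i$ is the *viewing direction* of image $i$. We always assume that no two viewing directions are parallel. For $i\ne j$, put
$$a_{ij}=\begin{pmatrix}\langle r_1^{(i)},v_i\times v_j\rangle\\ \langle r_2^{(i)},v_i\times v_j\rangle\end{pmatrix}.$$
These are the coordinates of $v_i\times v_j$ in an orthonormal basis of $v_i^\perp$.

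**Definition 2.1** ([1]). For a real symmetric array of ***scales*** $\Lambda=(\lambda_{ij})_{i\ne j}$, let $A_\Lambda\in\mathbb R^{2n\times n}$ have blocks $\lambda_{ij}a_{ij}$ off the diagonal and zero blocks on it. It is a ***common lines matrix*** if all $\lambda_{ij}\neq0$, and it is ***pure*** if all $\lambda_{ij}=1$.

The pure matrix has rank at most 3, by the factorization in the proof of [1, Theorem 3.2]. Scales $\lambda_{ij}=\pm\mu_i\mu_j$, with one common sign, also give rank at most 3, since they only rescale rows and columns.

Let $\mathcal P_d$ be the space of real forms of degree $d$ in $x=(x_1,x_2,x_3)$, with $\mathcal P_{-1}=0$. Write
$$h(d)=\dim\mathcal P_d-1=d(d+3)/2 .$$

**Definition 2.2.** The viewing directions are in ***general position*** if, for every $d\geq 1$, any $h(d)+1$ or fewer of them impose independent conditions on $\mathcal P_d$.

This holds for Zariski-generic rotations. It implies that any three $v_i$ are linearly independent, and that a nonzero form of degree $d$ vanishes at no more than $h(d)$ of them.

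Changing all the scales of one image alters $\operatorname{rank}A_\Lambda$ by at most 3. Our measure of the complexity of $\Lambda$ therefore allows individual images to be set aside.

**Definition 2.3.** The ***scale rank*** $\kappa(\Lambda)$ is the least value of $s+e$ such that, after deleting $e$ images, the remaining scales are the off-diagonal entries of a symmetric matrix of rank $s$.

An *off-diagonal block* of $\Lambda$ is a submatrix whose row and column index sets are disjoint.

**Lemma 2.4.** *The array $\Lambda$ is a limit of sums of $\kappa(\Lambda)$ arrays of the form $\pm\mu_i\mu_j$. Hence $\operatorname{rank}A_\Lambda\le3\kappa(\Lambda)$, and every off-diagonal block of $\Lambda$ has rank at most $\kappa(\Lambda)$.*

*Proof.* We can write $\Lambda$ as a sum of $s$ arrays $\pm\mu_i\mu_j$ and $e$ arrays, each supported on the pairs containing one image. An array with entries $t_j$ on the pairs $\{1,j\}$ is the limit of $\mu_i\mu_j$ as $\epsilon\to0$, where $\mu_1=1/\epsilon$ and $\mu_j=\epsilon t_j$. The remaining claims follow because rank is subadditive and upper bounds on rank pass to limits. ∎

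## 3. Constraints on the scales

### 3.1. The net of a common lines matrix

**Definition 3.1.** A ***net*** of size $r$ is a real skew-symmetric $r\times r$ matrix $K(y)$ depending linearly on $y\in\mathbb R^3$. A ***realization*** of $\Lambda$ is a net together with vectors $w_i\in\ker K(v_i)$ such that
$$w_i^\top K(y)\,w_j=\lambda_{ij}\det(v_i,v_j,y)\qquad\text{for all } y \text{ and all } i\ne j.\tag{3.1}$$
It is ***minimal*** if the $w_i$ span $\mathbb R^r$ and the matrices $K(y)$ have no nonzero common kernel vector.

**Proposition 3.2.** *Any net of size $r$, with any vectors $w_i\in\ker K(v_i)$, realizes a unique $\Lambda$. We have $\operatorname{rank}A_\Lambda\le r$, with equality if the realization is minimal. Every $\Lambda$ has a minimal realization, unique up to a change of basis.*

*Proof.* The left side of (3.1) is a linear form in $y$ that vanishes at $v_i$ and $v_j$. This defines $\lambda_{ij}$, and skew-symmetry gives $\lambda_{ij}=\lambda_{ji}$.

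A vector $t\in\mathbb R^n$ lies in $\ker A_\Lambda$ if and only if $\sum_{j\neq i}\lambda_{ij}t_j\,v_i\times v_j=0$ for all $i$. By (3.1), this says
$$w_i^\top K(y)\sum_jt_jw_j=0\qquad\text{for all } i,y .$$
Thus $\operatorname{rank}A_\Lambda\le r$. For a minimal realization, $t\mapsto\sum t_jw_j$ identifies $\mathbb R^n/\ker A_\Lambda$ with $\mathbb R^r$, which gives equality and uniqueness.

For existence, take the $n\times n$ net with entries $\lambda_{ij}\det(v_i,v_j,y)$, and let the $w_i$ be the standard basis. The common kernel of this net is $\ker A_\Lambda$. Pass to the quotient by it. ∎

**Example 1.** The *cross product net* $C(y)w=w\times y$, with $w_i=\mu_iv_i$, realizes $\lambda_{ij}=\mu_i\mu_j$. The *edge net* is $\det(v_1,v_2,y)\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. With $w_1,w_2$ the standard basis and all other $w_i=0$, it realizes the array whose only nonzero scale is $\lambda_{12}=1$. A direct sum of realizations realizes the sum of the arrays.

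### 3.2. The structure theorem

Given $\Lambda$, take a minimal realization and let $c$ be the corank of $K(y)$ for generic $y$. Call image $i$ ***ordinary*** if $K(v_i)$ has corank $c$, and ***exceptional*** otherwise. The next result controls both the scales of the ordinary images and the location of the exceptional ones.

**Theorem 3.3.** *Let $A_\Lambda$ be a common lines matrix of rank $r$. There are integers $d,b_1,\dots,b_c\ge0$ with*
$$r=2d+\sum_{l=1}^c(2b_l+3),\tag{3.2}$$
*and a nonzero form $g\in\mathcal P_d$, with the following property. The scales between ordinary images are the off-diagonal entries of a symmetric matrix of some rank $s$, and*
$$s+z\le\sum_{l=1}^c\binom{b_l+2}{2},\tag{3.3}$$
*where $z$ is the number of exceptional images with $g(v_i)\ne0$. If $c=0$, then $g$ vanishes at every $v_i$.*

*Proof.* See Appendix A. ∎

Equation (3.2) parallels the block sizes in Kronecker's normal form for a pencil of skew-symmetric matrices. The main content is (3.3).

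**Corollary 3.4.** *In general position, if $e$ is the number of exceptional images, then*
$$\kappa(\Lambda)\le s+e\le c+h\Big(\frac{r-3c}{2}\Big).\tag{3.4}$$

*Proof.* We have $e\le z+h(d)$ and $\binom{b+2}{2}=1+h(b)$. Now use (3.2), (3.3) and the inequality $h(a)+h(b)\le h(a+b)$. ∎

### 3.3. The possible ranks

**Theorem 3.5.** *For any pairwise non-parallel viewing directions:*

1. *Every common lines matrix of rank 3 has scales $\lambda_{ij}=\pm\mu_i\mu_j$.*
2. *For $n\ge4$, a common lines matrix of rank 4 exists if and only if a nonzero quadratic form vanishes at all the $v_i$.*

*Proof.* If $r=3$, then (3.2) forces $c=1$ and $d=b_1=0$. So there are $z$ exceptional images, and $s+z\le1$. At least two images are ordinary, and the scale between them is nonzero. Hence $s=1$ and $z=0$.

If $r=4$, then (3.2) forces $c=0$ and $d=2$, and $g$ is the required form.

Conversely, suppose $v_i^\top Qv_i=0$ for all $i$, where $Q\ne0$ is symmetric. First assume that the $v_i$ span $\mathbb R^3$, say with $v_1,v_2,v_3$ independent. Put
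$$K(y)=\begin{pmatrix}C(y)&Qy\\-(Qy)^\top&0\end{pmatrix}.$$
A common kernel vector $(p,t)$ satisfies $p\times y+tQy=0$ for all $y$. Separating the skew-symmetric and symmetric parts gives $p=0$ and $t=0$.

Both $(v_i,0)$ and $(Qv_i\times v_i,1)$ lie in $\ker K(v_i)$. Take $w_i=(v_i,0)$ for $i\ne4$, and $w_4=(v_4,0)+\epsilon(Qv_4\times v_4,1)$. This realization is minimal for $\epsilon\ne0$. Its scales tend to 1 as $\epsilon\to0$, so they are nonzero for small $\epsilon$.

If instead the $v_i$ lie in a plane with normal $p$, then $A_\Lambda$ has the same kernel as the matrix $(\lambda_{ij}\det(v_i,v_j,p))$. This can be any skew-symmetric matrix with nonzero off-diagonal entries, for instance a generic one of rank 4. ∎

**Remark 3.6.** Quadric cones occur in practice. In an ideal random conical tilt experiment [10], all viewing directions make the same angle with one axis.

**Theorem 3.7.** *Assume general position and $n\ge6$. The ranks of common lines matrices are exactly $3,5,6,\dots,n$. Write such a rank as $r=3\gamma+2t$ with $t\in\{0,1,2\}$. The dimension of the set of common lines matrices of rank $r$ lies between $\gamma n-\gamma^2$ and $\gamma n+3\binom r2+r^3$.*

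*Proof.* Ranks 0, 1, 2 and 4 are excluded by Theorem 3.3 and general position. Every other $r\le n$ has $\gamma\ge1$.

Take the direct sum of $\gamma$ cross product nets and $t$ edge nets, the latter on disjoint pairs among the images $3\gamma+1,\dots,r$. This net has no common kernel. For any $\mu_1,\dots,\mu_n\in\mathbb R^\gamma$, it realizes the scales $\langle\mu_i,\mu_j\rangle$ with 1 added on the $t$ pairs. The $w_i$ span $\mathbb R^r$ if $\mu_1,\dots,\mu_{3\gamma}$ list each standard basis vector three times. So generic $\mu_i$ give rank $r$ and nonzero scales. Once $\mu_1,\dots,\mu_\gamma$ are fixed generically, the scales determine the other $\mu_i$. This gives the lower bound $\gamma(n-\gamma)$.

For the upper bound, (3.2) gives $c\le\gamma$, and (3.4) gives $e\le r^2$. Nets form a space of dimension $3\binom r2$. For each net that occurs, $(w_1,\dots,w_n)$ lies in a space of dimension at most $\gamma n+r^3$. ∎

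In particular, for large $n$ the matrices of rank 7 form a set of about half the dimension of those of rank 6.

## 4. Christoffel–Darboux scales

### 4.1. Construction

**Definition 4.1.** Let $k\ge1$, and let $L$ be a linear functional on $\mathcal P_{2k-2}$ for which $(p,q)\mapsto L(pq)$ is nondegenerate on $\mathcal P_{k-1}$. Its ***Christoffel–Darboux (CD) kernel of order $k$*** is the symmetric form $\Phi(u,v)$ of bidegree $(k-1,k-1)$ satisfying
$$L\big(\Phi(\cdot,v)\,p\big)=p(v)\qquad\text{for all }p\in\mathcal P_{k-1}.$$
***CD scales of order $k$*** are arrays $\lambda_{ij}=\mu_i\mu_j\Phi(v_i,v_j)$ with $\mu\in\mathbb R^n$.

The coefficient matrix of $\Phi$ has size $\binom{k+1}{2}$, and it is the inverse of the moment matrix of $L$. No positivity is assumed.

**Example 2.** Order 1 gives $\pm\mu_i\mu_j$. Order 2 gives $\mu_i\mu_j\,v_i^\top Bv_j$, where $B$ is any invertible symmetric matrix.

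For a net $K$ of size $2k+1$, let $\nu_K(u)$ be the vector of signed principal $2k\times2k$ Pfaffians of $K(u)$. Its entries have degree $k$. It lies in $\ker K(u)$, and it is nonzero exactly when $K(u)$ has corank 1. The entries of $u\times v$ have no common factor, so the argument used for (3.1) gives a symmetric form $\Phi_K$ of bidegree $(k-1,k-1)$ with
$$\nu_K(u)^\top K(y)\,\nu_K(v)=\Phi_K(u,v)\det(u,v,y).\tag{4.1}$$

**Proposition 4.2.** *The CD kernels of order $k$ are exactly the forms $\Phi_K$ with invertible coefficient matrix. For each CD kernel, $K$ can be chosen to have no common kernel and so that the entries of $\nu_K$ are linearly independent.*

*Proof.* See Appendix A. ∎

Taking $w_i=\mu_i\nu_K(v_i)$ shows that CD scales of order $k$ give rank at most $2k+1$.

### 4.2. The sharp bound

For $k\ge1$, define
$$m(2k+1)=\binom{k+1}{2},\qquad m(2k+4)=\binom{k+1}{2}+1 .$$

**Theorem 4.3.** *Assume general position, and let $A_\Lambda$ be a common lines matrix of rank $r$. If $r$ is even, assume $n>h(r/2)$. Then*
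$$r/3\le\kappa(\Lambda)\le m(r).$$
*For every $r\geq3$ other than 4, the upper bound is attained when the viewing directions are generic and $n\ge2m(r)+2$.*

*Proof.* The lower bound is in Lemma 2.4. By (3.2), $c\equiv r\pmod 2$, and the assumption on $n$ excludes $c=0$. Since $h(b)-h(b-3)=3b\geq 9$ for $b\ge3$, the right side of (3.4) strictly decreases when $c$ increases by 2. Its maximum is at $c=1$ for odd $r$ and at $c=2$ for even $r$, and this maximum is $m(r)$.

For sharpness, fix a CD kernel $\Phi=\Phi_K$ of order $k$, with $K$ as in Proposition 4.2 and with coefficient matrix $M$. Generically, the scales $\Phi(v_i,v_j)$ are nonzero. Any $\binom{k+2}{2}$ of the vectors $\nu_K(v_i)$ span, so these scales give rank $2k+1$. Their block with rows $I$ and columns $J$ is $V_IMV_J^\top$, where $V_I$ evaluates the monomials of degree $k-1$ at the $v_i$ with $i\in I$. This block is invertible when $|I|=|J|=\binom{k+1}{2}$. By Lemma 2.4, $\kappa\ge m(2k+1)$.

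For $r=2k+4$, use the scales $\Phi(v_i,v_j)+\mu_i\mu_j$. They are realized by $K\oplus C$ and $w_i=(\nu_K(v_i),\mu_iv_i)$. Since $n\ge\binom{k+2}{2}+3$, these vectors span when $\mu$ has exactly three nonzero entries. Hence they span for generic $\mu$, and the rank is $r$. An off-diagonal block of size $m(r)$ equals
$$(V_I\ \ \mu_I)\operatorname{diag}(M,1)\,(V_J\ \ \mu_J)^\top,$$
which is invertible for generic $\mu$. ∎

The next theorem recovers the polynomial structure of the scales from rank conditions alone.

**Theorem 4.4.** *Let $k\geq1$ and $m=\binom{k+1}{2}$. Assume general position and $n\ge3m+3$. For a common lines matrix $A_\Lambda$, the following are equivalent:*

1. *$\Lambda$ consists of CD scales of order $k$.*
2. *$\operatorname{rank}A_\Lambda\le2k+2$, and every off-diagonal $m\times m$ block of $\Lambda$ is invertible.*

*Proof.* The factorization $V_IMV_J^\top$ and Proposition 4.2 show that (1) implies (2).

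Assume (2), and let $r$ be the rank. Since $n>h(k+1)$, the preceding proof gives $s+e\le m(r)\le m$. Equality throughout requires $r=2k+1$ and $c=1$. At least $2m$ images are ordinary, so $s\ge m$. Therefore $e=0$, $r=2k+1$ and $c=1$.

Every $K(v_i)$ now has corank 1. So $w_i=\mu_i\nu_K(v_i)$ for some $\mu_i$, and $\lambda_{ij}=\mu_i\mu_j\Phi_K(v_i,v_j)$. An invertible $m\times m$ block forces the coefficient matrix of $\Phi_K$ to be invertible, and Proposition 4.2 applies. ∎

For generic viewing directions, nonzero CD scales of order $k$ thus form a nonempty Zariski-open subset of the variety $\{\Lambda:\operatorname{rank}A_\Lambda\le2k+2\}$. They are rationally parametrized, so their Zariski closure is an irreducible component of it.

## 5. Application: Relaxing the rank constraint

We can now list the solutions that appear, for exact data, when the rank 3 constraint of [1] is relaxed to any rank up to 7. No images need to be deleted.

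**Theorem 5.1.** *Assume general position and $n\ge10$. Let $A_\Lambda$ be a common lines matrix of rank $r\le7$. Then one of the following holds:*

- *$r=3$, and $\lambda_{ij}=\pm\mu_i\mu_j$;*
- *$r=5$, and $\Lambda$ is a limit of arrays $\mu_i\mu_j\,v_i^\top Bv_j$ with $B$ symmetric;*
- *$r=6$, and $\Lambda$ is a limit of arrays $\pm\mu_i\mu_j\pm\mu_i'\mu_j'$;*
- *$r=7$, and $\Lambda$ is a limit of CD scales of order 3.*

*Conversely, arrays of these four kinds give rank at most 3, 5, 6 and 7 respectively.*

*Proof.* See Appendix A. ∎

## 6. Conclusion

The rank 3 scaling theorem of [1] is the first case of a statement about all ranks. In general position, rank $2k+1$ limits the scale rank to $\binom{k+1}{2}$, and Christoffel–Darboux kernels attain this limit. Once there are enough images, the next even rank allows only a smaller scale rank, and rank 4 does not occur at all.

Two questions remain open here. We have not determined all irreducible components of the rank strata for $r\ge8$. Also, our results concern exact common lines. A quantitative form of the gap at rank 4 would be useful for noisy data.

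## Appendix A. Additional proofs

We work with coherent sheaves on the projective plane $\mathbb P^2$, as a scheme over $\mathbb R$. We use the following standard facts [11; 12, §1].

- The dual $\mathcal F^\vee$ of a coherent sheaf is locally free. The map $\mathcal F\to\mathcal F^{\vee\vee}$ has torsion kernel and finitely supported cokernel.
- Sections of a vector bundle extend across finite sets.
- A vector bundle on a line is a direct sum of line bundles.
- $H^1(\mathcal O(a))=0$ for all $a$, and $H^2(\mathcal O(a))=0$ for $a\ge-2$. Torsion sheaves have $H^2=0$.
- $H^2(\mathcal F)$ is dual to $\operatorname{Hom}(\mathcal F,\mathcal O(-3))$.

### Proof of Theorem 3.3

Let $(K,w_1,\dots,w_n)$ be a minimal realization, and set
$$\mathcal C=\operatorname{coker}\big(K:\mathcal O(-1)^r\to\mathcal O^r\big),\qquad \mathcal N=\ker\big(K:\mathcal O^r\to\mathcal O(1)^r\big),\qquad\mathcal E=\mathcal N^\vee(-1).$$
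Skew-symmetry gives $\mathcal N=\mathcal C^\vee$, so $\mathcal N$ and $\mathcal E$ are vector bundles of rank $c$. Let $\mathcal G$ be the image of the natural map $\mathcal C(-1)\to\mathcal E$. Then $\mathcal E/\mathcal G$ has finite support $Z$.

Near a point where $K$ has corank $c$, the sheaf $\mathcal C$ is locally free. There $\mathcal G=\mathcal E$, and the fiber of $\mathcal N$ is the kernel of $K$.

*Step 1: the form $g$.* Outside $Z$, the map $\mathcal O^r\to\mathcal N^\vee$ is onto. So $\mathcal O^r/\mathcal N$ is a vector bundle there, of rank $r-c$ and with determinant $\mathcal O(c_1(\mathcal E)+c)$. The net induces on it a generically nondegenerate skew form with values in $\mathcal O(1)$. The Pfaffian of this form extends across $Z$ to a nonzero form $g$ of degree
$$d=\frac{r-c}{2}-c_1(\mathcal E)-c.\tag{A.1}$$
The net has corank $c$ outside $Z\cup\{g=0\}$. Hence
$$z\le\dim H^0(\mathcal E/\mathcal G).\tag{A.2}$$

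*Step 2: columns of $\Lambda$ as sections.* Fix any image $j$. For a local section $\nu$ of $\mathcal N$, the linear form $y\mapsto\nu(u)^\top K(y)w_j$ vanishes at $u$ and $v_j$. Therefore
$$\nu(u)^\top K(y)\,w_j=\phi_j(\nu)(u)\,\det(u,v_j,y),\tag{A.3}$$
where $\phi_j(\nu)$ is homogeneous of degree $-1$ and regular away from $[v_j]$. This defines a section $\phi_j$ of $\mathcal E$ away from $[v_j]$, and it extends to a global section.

If $j$ is ordinary, then $\phi_j\in H^0(\mathcal G)$. Indeed, away from $[v_j]$ it is locally the image of $K(y)w_j/\det(u,v_j,y)$ for a suitable constant $y$. Near $[v_j]$ we have $\mathcal G=\mathcal E$.

If $i$ is ordinary, then $w_i$ lies in the fiber of $\mathcal N$ at $[v_i]$. Evaluating a section at $v_i$ and pairing with $w_i$ gives a linear functional $\varepsilon_i$ on $H^0(\mathcal E)$. Comparing (A.3) with (3.1) gives
$$\lambda_{ij}=\varepsilon_i(\phi_j)\qquad\text{for ordinary } i \text{ and all } j\ne i.\tag{A.4}$$
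So the matrix $(\varepsilon_i(\phi_j))$, indexed by the ordinary images, is symmetric and agrees with $\Lambda$ off the diagonal. Its rank satisfies
$$s\le\dim H^0(\mathcal G).\tag{A.5}$$

*Step 3: counting sections of $\mathcal E$.* Choose a real point $u$, different from all the $[v_j]$, at which $K$ has corank $c$. Suppose $w\in\ker K(u)$ is annihilated by every $\phi_j$. By (A.3), $w^\top K(y)w_j=0$ for all $y$ and $j$, so minimality gives $w=0$. Thus global sections span the fiber of $\mathcal E$ at $u$.

On a line $\ell$ through $u$, it follows that $\mathcal E|_\ell=\bigoplus_{l=1}^c\mathcal O_\ell(b_l)$ with all $b_l\ge0$. Since $\sum b_l=c_1(\mathcal E)$, equation (A.1) becomes (3.2). Now use the exact sequences
$$0\to\mathcal E(-a-1)\to\mathcal E(-a)\to\mathcal E(-a)|_\ell\to0 .$$
As $H^0(\mathcal E(-a))=0$ for large $a$, they give
$$\dim H^0(\mathcal E)\le\sum_{a\ge0}\dim H^0(\mathcal E(-a)|_\ell)=\sum_{l=1}^c\binom{b_l+2}{2}.\tag{A.6}$$

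*Step 4: each point of $Z$ costs a section.* Let $\mathcal I$ be the image of $K:\mathcal O(-2)^r\to\mathcal O(-1)^r$. The space $H^2(\mathcal I)$ is a quotient of $H^2(\mathcal O(-2)^r)=0$. Since $H^1(\mathcal C(-1))$ embeds in it, $H^1(\mathcal C(-1))=0$. The kernel of $\mathcal C(-1)\to\mathcal G$ is torsion, so $H^1(\mathcal G)=0$ as well. Hence
$$\dim H^0(\mathcal G)+\dim H^0(\mathcal E/\mathcal G)=\dim H^0(\mathcal E).$$
Together with (A.2), (A.5) and (A.6), this proves (3.3).

Finally, every $w_i$ is nonzero because the scales are nonzero. If $c=0$, all images are therefore exceptional, while (3.3) gives $z=0$. So $g(v_i)=0$ for all $i$. ∎

### Proof of Proposition 4.2

Suppose that $\Phi=\Phi_K$ has invertible coefficient matrix. Let $H$ be the symmetric bilinear form on $\mathcal P_{k-1}$ with $H(\Phi(\cdot,v),p)=p(v)$. Let $W\subseteq\mathcal P_k$ be the span of the entries of $\nu_K$.

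For $\xi$ in the annihilator $W^\perp\subseteq\mathcal P_k^*$, define $\sigma=(\sigma_1,\sigma_2,\sigma_3)\in\mathcal P_{k-1}^3$ by $\sigma_a(v)=\xi\big(x_a\Phi(x,v)\big)$. Then
$$H(\sigma_a,p)=\xi(x_ap)\qquad\text{for all }p\in\mathcal P_{k-1}.$$
Applying $\xi$ to (4.1) in the variable $u$ gives $\sigma(v)\times v=0$. So $\sigma_a=x_aq$ for some $q\in\mathcal P_{k-2}$. The linear map $\xi\mapsto q$ is injective, and
$$\dim W^\perp\ge\binom{k+2}{2}-(2k+1)=\binom k2=\dim\mathcal P_{k-2}.$$
It is therefore onto. For all $q,q'\in\mathcal P_{k-2}$ we conclude that
$$H(x_aq,x_bq')=\xi(x_ax_bq')=H(x_bq,x_aq').$$
Any two factorizations of a monomial of degree $2k-2$ into two monomials of degree $k-1$ are connected by such exchanges of variables. Hence $H(p,p')=L(pp')$ for a linear functional $L$, and $\Phi$ is its CD kernel.

Conversely, let $\Phi$ be the CD kernel of $L$. For $\xi\in\mathcal P_k^*$, define $\sigma^\xi\in\mathcal P_{k-1}^3$ by $L(\sigma_a^\xi\, p)=\xi(x_ap)$ for all $p\in\mathcal P_{k-1}$. Define a net of skew forms on $\mathcal P_k^*$ by
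$$K(y)(\xi,\eta)=L\big(\det(\sigma^\xi,\sigma^\eta,y)\big)=\eta\big(\det(\sigma^\xi,x,y)\big).$$
For $q\in\mathcal P_{k-2}$, the functional $\xi=L(q\,\cdot)$ has $\sigma^\xi=qx$. These functionals form a $\binom k2$-dimensional subspace of the common kernel. Passing to the quotient by this subspace gives a net $K$ of size $2k+1$.

Let $\nu(u)$ be the class of evaluation at $u$, for which $\sigma=\Phi(\cdot,u)\,u$. Then
$$K(u)\nu(u)=0,\qquad \nu(u)^\top K(y)\,\nu(v)=\Phi(u,v)\det(u,v,y).$$
The entries of $\nu$ are forms of degree $k$. They are linearly independent because evaluations span $\mathcal P_k^*$. They have no common factor, because such a factor would divide all the forms $\Phi(\cdot,v)$, and these span $\mathcal P_{k-1}$.

Suppose $\xi$ represents a kernel vector of $K(1,0,0)$. Then $x_3\sigma_2^\xi=x_2\sigma_3^\xi$, so $\sigma_2^\xi=x_2q$ and $\sigma_3^\xi=x_3q$ for some $q\in\mathcal P_{k-2}$. The functional $\xi-L(q\,\cdot)$ vanishes on $x_2\mathcal P_{k-1}+x_3\mathcal P_{k-1}$, so it is a multiple of evaluation at $(1,0,0)$. Hence $K$ has generic corank 1.

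It follows that $\nu_K$ is a nonzero constant multiple of $\nu$, and $\Phi_K$ is a nonzero constant multiple of $\Phi$. Replacing $K$ by $\alpha K$ multiplies $\Phi_K$ by $\alpha^{2k+1}$, so we may arrange $\Phi_K=\Phi$. Finally, a nonzero common kernel vector would be proportional to $\nu(u)$ for generic $u$, which would force $\Phi=0$. ∎

### Proof of Theorem 5.1

The converse follows from Lemma 2.4 and Proposition 4.2. By Theorem 3.7, $r\in\{3,5,6,7\}$. The case $r=3$ is Theorem 3.5. If $r=6$, then $\kappa(\Lambda)=2$ by Theorem 4.3, and Lemma 2.4 applies.

It remains to treat $r=2k+1\in\{5,7\}$. Here (3.2) gives $c=1$ and $d\le k-1$.

*Step 1: a reduction.* A realization $(K',w'_i)$ of size $r$ in which every $K'(v_i)$ has corank 1 has scales $\mu_i\mu_j\Phi_{K'}(v_i,v_j)$. The determinant of the coefficient matrix of $\Phi_{K'}$ is a polynomial in $K'$, and by Proposition 4.2 it is not identically zero. So these scales are limits of CD scales of order $k$.

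It thus suffices to approximate the minimal realization $(K,w_i)$ of $\Lambda$ by such realizations. At an ordinary image, corank 1 persists under small perturbations and the kernel varies continuously. Only the exceptional images need attention.

*Step 2: restricting nets to the kernels when $d\le1$.* Put $N_i=\ker K(v_i)$. We claim that, given skew forms $\omega_i$ on $N_i$ for all exceptional $i$, there is a net $K_1$ such that $K_1(v_i)$ restricts to $\omega_i$ for each of them.

Consider the map of sheaves
$$\beta:\mathbb R^{r\times r}\otimes\mathcal O\to\mathrm{Skew}_r\otimes\mathcal O(1),\qquad X\mapsto KX+X^\top K,$$
and let $\mathcal T$ be its cokernel. The global sections of the target are the nets. The fiber of $\mathcal T$ at $u$ is the space of skew forms on $\ker K(u)$.

We first show that nets map onto $H^0(\mathcal T)$. The cokernel of this map is $H^1(\operatorname{im}\beta)$, which embeds in $H^2(\ker\beta)$. By duality, it suffices to show that every homomorphism $\psi:\ker\beta\to\mathcal O(-3)$ is zero. There are two maps into $\ker\beta$:
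$$\mathrm{Sym}_r\otimes\mathcal O(-1)\ni S\mapsto SK,\qquad\qquad\mathcal N\otimes\mathcal O^r\ni\nu\otimes f\mapsto\nu f^\top .$$
The homomorphism $\psi$ kills the first image, since $\operatorname{Hom}(\mathcal O(-1),\mathcal O(-3))=0$. Because $\nu(Kp)^\top=-(\nu p^\top+p\nu^\top)K$, its composite with the second map factors through $\mathcal N\otimes\mathcal C$. As $\mathcal N=\mathcal C^\vee$ is a line bundle,
$$\operatorname{Hom}(\mathcal N\otimes\mathcal C,\mathcal O(-3))=\operatorname{Hom}(\mathcal N,\mathcal N(-3))=0 .$$
So $\psi$ kills the second image too.

At the generic point $\beta$ is onto, so its kernel has dimension $\binom{r+1}{2}$. There $SK=0$ only when $S$ is a multiple of $\nu\nu^\top$. The matrices $SK$ therefore form a hyperplane in the kernel, and they all have trace zero. Some $\nu f^\top$ has nonzero trace, so the two images span the kernel. Thus $\psi$ vanishes generically, and hence $\psi=0$.

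Now $\mathcal T$ is a direct sum of sheaves supported at single points off $\{g=0\}$ and, if $d=1$, a sheaf supported on the line $g=0$. That line contains at most two of the $v_i$, and nets take arbitrary values at two points. So the sections of each summand map onto the sum of its fibers at the $v_i$. This proves the claim.

*Step 3: the perturbation when $d\le1$.* Each $N_i$ has odd dimension, so we may choose $\omega_i$ with kernel exactly $\mathbb Rw_i$. Let $K_1$ be given by Step 2, and consider $K+\epsilon K_1$ at an exceptional $v_i$. Its block on a complement of $N_i$ is invertible for small $\epsilon$, and the Schur complement of that block is $\epsilon(\omega_i+O(\epsilon))$. For small $\epsilon\neq0$ the corank is therefore 1, and there is a kernel vector tending to $w_i$. Step 1 applies.

*Step 4: the case $r=7$, $d=2$.* Here $b_1=0$, so $\mathcal E=\mathcal O$ and $s+z\le1$. At most six images are exceptional, so at least four are ordinary. Hence $s=1$ and $z=0$. After relabeling, all exceptional images lie in $E=\{1,\dots,5\}$.

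The space $H^0(\mathcal E)$ is one-dimensional. By (A.4) and symmetry, there are a sign and a vector $\mu$ with nonzero entries such that
$$\lambda_{ij}=\pm\mu_i\mu_j+\lambda'_{ij},\qquad\text{where }\lambda'_{ij}=0\text{ unless }i,j\in E .$$
Take a minimal realization $(K',w_i')$ of $\Lambda'$. It has $w_i'=0$ for $i\notin E$. The $v_i$ with $i\notin E$ span $\mathbb R^3$, so the net $K=(\pm C)\oplus K'$ with $w_i=(\mu_iv_i,w_i')$ is a minimal realization of $\Lambda$. Thus $K'$ has size 4, and $w_1',\dots,w_5'$ satisfy exactly one linear relation up to scale.

After an arbitrarily small change of $\mu$, which leaves $K$ unchanged, the vectors $\mu_iv_i$ do not satisfy this relation. Then $w_1,\dots,w_5$ are independent, and we take them as the first five basis vectors of $\mathbb R^7$.

Consider the linear space of nets $K_1$ with $K_1(v_i)w_i=0$ for all $i\in E$. It contains $K$. The only condition on the entry $(j,l)$ of such a net is that it vanish at $v_j$ if $j\in E$, and at $v_l$ if $l\in E$. Any three viewing directions are independent, so $K_1(v_i)$ can be any skew-symmetric matrix with zero $i$th row and column. A generic member of this space therefore has corank 1 at each of $v_1,\dots,v_5$. Such members approximate $K$, and Step 1 applies. ∎
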